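\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathcal{M}}
\newcommand{\ox}{\overline{x}}
\newcommand{\e}{\epsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{\textsf{#1}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\rad}{rad}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp Topological Inference of Manifolds with Corners\\ and Piecewise Smooth Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

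\begin{document}
\maketitle

\begin{abstract}
How many random points must be drawn from a space before the union of the $\e$-balls around them deformation retracts to it with probability $1-\gamma$? Niyogi et al.~(2008) gave a sufficient number for closed manifolds. Wang and Wang (2018) gave one for manifolds with boundary, and left open the case of corners and stratified spaces. We determine the necessary and sufficient number, up to a factor $1+o(1)$ as $\e\to0$ and uniformly in $\gamma\le1/2$, for every compact piecewise $C^1$ space of pure dimension $k$. Corners may be convex or reflex, and creases and branching are allowed. The answer is a formula in the tangent cones of the space. For manifolds with boundary it is smaller than the bound of Wang and Wang by a factor of at least $2^k-o(1)$. At a reflex edge it can exceed the number needed to cover the space by an arbitrarily large factor, and in general no condition on the density of the sample attains it. We replace such conditions by a covering criterion that holds for all compact sets and all radii.
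\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

In \emph{manifold learning}, one observes a finite sample $\ox=\{x_1,\dots,x_n\}$ of a compact $k$-dimensional set $\m\subset\R^N$ and tries to recover the shape of $\m$. The simplest reconstruction is the offset $U=\bigcup_{x\in\ox}B_\e(x)$. For a closed manifold, Niyogi et al.~\cite{NSW} found a sample size beyond which $U$ deformation retracts to $\m$ with high confidence. Wang and Wang \cite[Theorem 3.1]{WW} did the same for a manifold with boundary. They require $\e<\delta/2$, where $\delta$ is smaller than the reach of both $\m$ and $\partial\m$. For confidence $1-\gamma$, their sample size is
\begin{equation}\label{eq:WW}
(1+o(1))\,\frac{2^{k+1}\vol(\m)}{\omega_k\e^k}\Big(k\ln\frac1\e+\ln\frac1\gamma\Big)\qquad(\e\to0),
\end{equation}
where $\omega_k$ is the volume of the unit $k$-ball. They give no necessary sample size. In their final section they pose the problem of manifolds with corners and stratified spaces, whose reach can vanish.

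Related work has followed two lines. The first gives deterministic conditions on the Hausdorff distance between $\ox$ and $\m$. Attali et al.~\cite{Tight} obtained tight conditions for sets of positive reach, with no assumption on the boundary. Sets of positive $\mu$-reach, which may have corners, were treated by Chazal et al.~\cite{CCL}, Attali et al.~\cite{ALS} and Kim et al.~\cite{Kim}. Any such condition yields a sufficient sample size through a union bound. Bendich et al.~\cite{BMW} took this route for the local homology of stratified spaces.

The second line seeks sharp thresholds for random samples. For the homology of closed manifolds see Bobrowski and Weinberger~\cite{BW} and Bobrowski~\cite{Bob}. For smooth manifolds with boundary and intrinsic balls, the leading term was found by de Kergorlay et al.~\cite{KTV}. The threshold for \emph{covering} $\m$ was found by Penrose~\cite{Pen} for smooth domains and convex polytopes, and by Penrose and Yang~\cite{PY} for $C^2$ manifolds with boundary. When the reach is positive, \cite[Proposition 5]{Tight} shows that covering and deformation retraction have the same threshold to first order. So for fixed $\gamma$, the optimal sample size for $C^2$ manifolds and convex polytopes can be read off from these papers. To our knowledge it has not been determined in the presence of reflex corners, creases or branching.

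In this paper we determine it for all piecewise $C^1$ spaces of pure dimension (Theorem~\ref{main}). The proof has three steps. First, we show that it is enough for $U$ to cover $\m$ together with the centers of the radius-$\e$ smallest enclosing balls of subsets of $\m$ (Theorem~\ref{criterion}). Near a singularity these centers can lie at a distance comparable to $\e$ from $\m$, which makes them much harder to cover. Second, we estimate the probability of covering them by passing to tangent cones (Theorem~\ref{upper}). Third, we show that fewer points do not suffice (Theorem~\ref{lower}). The difficulty in the last step is that an uncovered center need not spoil the topology at the given radius. We overcome it with local configurations in which adding one point changes the homology, wherever the remaining points lie.

Several ingredients come from earlier work. The vector field in the first step is modelled on the critical point theory of distance functions~\cite{Grove,CCL}. Centers of smallest enclosing balls were used in reconstruction in~\cite{ALS}. Critical simplices with empty circumballs are the obstructions studied in~\cite{BW,Bob,KTV}. The competition between the dimension of a stratum and a local volume appears in Penrose's formula for covering a convex polytope~\cite{Pen}. Our use of Sperner's theorem follows Erd\H{o}s~\cite{Erdos}.

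\para{Result at a glance.}
Each point $p\in\m$ has a stratum dimension $\ell(p)$ and a critical volume $v(T_p\m)$, both determined by the tangent cone. For sampling density $f$, the number of points needed is asymptotic to
\[
\e^{-k}\,\sup_{p\in\m}\frac{\ell(p)\ln(1/\e)+\ln(1/\gamma)}{f(p)\,v(T_p\m)} .
\]
For an L-shaped solid in $\R^3$ and fixed $\gamma$, this is more than twice the number needed for covering, and about $18$ times less than the best that a Hausdorff condition can give. For the manifolds of~\cite{WW} we also give a fully explicit bound (Theorem~\ref{explicit}). It doubles the range of radii and gains the factor $2^k$ as $\e\to0$.

\section{Notations and preliminaries}
\label{sec:prelim}

\subsection{Offsets and critical centers}

We write $B_r(z)$, $\overline B_r(z)$ and $S_r(z)$ for the open ball, closed ball and sphere, and $\vol$ for $k$-dimensional Hausdorff measure. For $A\subset\R^N$ let $U_r(A)=\bigcup_{x\in A}B_r(x)$, so that $U=U_\e(\ox)$. A set $P\subset\m$ is \emph{$\rho$-dense} if $\m\subset U_\rho(P)$. Deformation retractions fix $\m$ at all times. We say that the sample \emph{fails} if $\m\not\subset U$, or if the inclusion $\m\to U$ is not an isomorphism on integral homology. In that case $U$ does not deformation retract to $\m$.

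For a closed set $A$, the set of \emph{critical centers} at radius $r$ is
\[
Z_r(A)=A\cup\{z\in\R^N: z\in\conv(A\cap S_r(z))\}.
\]
If $z\in Z_r(A)\setminus A$, then by Carath\'eodory's theorem there are affinely independent points $x_0,\dots,x_j\in A\cap S_r(z)$, with $1\le j\le N$, whose convex hull contains $z$ in its relative interior. We call them a \emph{support} of $z$.

A \emph{cone} is a closed set $C$ with $tC=C$ for all $t>0$. Its \emph{critical volume} is
\[
v(C)=\inf\{\vol(C\cap B_1(z)): z\in Z_1(C)\}.
\]
If $C$ is convex, then $Z_1(C)=C$ and $C+z\subset C$ for $z\in C$. Hence
\begin{equation}\label{eq:convex}
v(C)=\vol(C\cap B_1(0))\qquad\text{for convex }C.
\end{equation}

\subsection{Piecewise smooth spaces}
\label{sec:pw}

A set $\m\subset\R^N$ is a \emph{piecewise $C^1$ space of dimension $k\ge1$} if there is a bi-Lipschitz homeomorphism $h:|K|\to\m$ that is $C^1$ on each closed simplex, where $K$ is a finite simplicial complex whose maximal simplices all have dimension $k$. Let $\lambda$ be a Lipschitz constant for $h$ and $h^{-1}$.

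A $C^1$ triangulation of a compact set in Whitehead's sense is bi-Lipschitz. Indeed, near each point it differs from its differential, an injective piecewise linear map, by a map of small Lipschitz constant. So the class contains all compact $C^1$ submanifolds with or without boundary \cite[Theorem 10.6]{Munkres} and all smoothly triangulated manifolds with corners. It also contains all polyhedra of pure dimension and their images under $C^1$ diffeomorphisms.

We realize $|K|$ in a standard simplex, so that the coordinates of a point are its barycentric coordinates. Let $\sigma$ be a closed simplex with relative interior $\sigma^\circ$. For a $k$-simplex $\tau\supset\sigma$, let $C_{\sigma,\tau}$ be the convex cone of vectors parallel to $\tau$ whose coordinates at the vertices outside $\sigma$ are nonnegative. Put $C_\sigma=\bigcup_\tau C_{\sigma,\tau}$. If $b\in\sigma^\circ$ and $m(b)$ is its least positive coordinate, then
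\begin{equation}\label{eq:local}
b+u\in|K|\iff u\in C_\sigma\qquad\text{whenever }\|u\|<m(b).
\end{equation}
For $a\in\sigma$ define $L_{a,\sigma}:C_\sigma\to\R^N$ to be the derivative of $h|_\tau$ at $a$ on each $C_{\sigma,\tau}$. These derivatives agree on overlaps. Put $C(a,\sigma)=L_{a,\sigma}(C_\sigma)$.

If $a\in\sigma^\circ$ and $p=h(a)$, then $C(a,\sigma)$ is the \emph{tangent cone} $T_p\m=\lim_{\e\to0}(\m-p)/\e$ (see Lemma~\ref{convergence}). Let $\ell(p)$ be the dimension of the largest linear subspace $E$ with $T_p\m+E=T_p\m$. Neither $T_p\m$ nor $\ell(p)$ depends on $h$.

The sample is drawn i.i.d.\ from a probability measure $\mu$ on $\m$ that has a continuous density $f>0$ with respect to $\vol$. For $p\in h(\tau)$, with $\tau$ a $k$-simplex, and $r\le1$, the set
\begin{equation}\label{eq:patch}
h\big(\tau\cap\overline B_{r/2\lambda}(h^{-1}(p))\big)\subset\m\cap B_r(p)
\quad\text{is compact and connected, with $\mu$-measure}\ge cr^k.
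\end{equation}
Here and below, $c$ denotes a positive constant that is independent of the radius, of $n$ and of $\gamma$, and may change from line to line. Finally, set
\[
w_\sigma=\inf_{a\in\sigma}f(h(a))\,v(C(a,\sigma)).
\]

\section{The main results}
\label{sec:results}

Our main theorem gives the sample size at which the offset becomes a correct reconstruction.

\begin{theorem}\label{main}
Let $\m\subset\R^N$ be a piecewise $C^1$ space of dimension $k$. Let $\ox$ consist of $n$ i.i.d.\ points with continuous density $f>0$ on $\m$, and let $U=\bigcup_{x\in\ox}B_\e(x)$. The number
\[
n^*(\e,\gamma)=\e^{-k}\,\sup_{p\in\m}\frac{\ell(p)\ln(1/\e)+\ln(1/\gamma)}{f(p)\,v(T_p\m)}
\]
is finite. For every $\eta\in(0,1)$ there is $\e_0=\e_0(\m,f,\eta)>0$ such that the following hold for all $\e\in(0,\e_0)$ and all $\gamma\in(0,1-\eta]$.
\begin{itemize}
\item[(i)] If $n\ge(1+\eta)\,n^*(\e,\gamma)$, then $U$ deformation retracts to $\m$ with probability $>1-\gamma$.
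\item[(ii)] If $n\le(1-\eta)\,n^*(\e,\gamma)$, then the sample fails with probability $>\gamma$. In particular, $U$ deformation retracts to $\m$ with probability $<1-\gamma$.
\end{itemize}
\end{theorem}

It follows from one deterministic statement and two probability estimates.

\begin{theorem}\label{criterion}
Let $\m\subset\R^N$ be any compact set and let $\e>0$. Let $\ox\subset\m$ be a finite set that meets every connected component of $\m$. If $Z_\e(\m)\subset U$, then the inclusion $U\to U_\e(\m)$ is a homotopy equivalence. If in addition $U_\e(\m)$ deformation retracts to $\m$, then so does $U$.
\end{theorem}

\begin{theorem}\label{upper}
In the setting of Theorem~\ref{main}, for every $\eta\in(0,1)$ there is a constant $A$ such that for all small $\e$ and all $n$,
\[
\Prob\big(Z_\e(\m)\not\subset U\big)\le A\sum_{\sigma\in K}\e^{-\dim\sigma}\exp\big(-(1-\eta)w_\sigma n\e^k\big).
\]
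\end{theorem}

\begin{theorem}\label{lower}
In the setting of Theorem~\ref{main}, fix $\sigma\in K$ and $\eta\in(0,1)$. Let $\e\to0$ along a sequence, let $n=n(\e)$, and put
$\mathcal E=\e^{-\dim\sigma}\exp(-(1+\eta)w_\sigma n\e^k)$.
\begin{itemize}
\item[(a)] If $n\e^k$ is bounded, then the probability of failure tends to $1$.
\item[(b)] If $n\e^k\to\infty$, then the probability of failure is eventually at least $c\min\{1,\mathcal E\}$. It tends to $1$ if moreover $\mathcal E\to\infty$.
\end{itemize}
\end{theorem}

\begin{example}\label{smooth}
Let $\m$ be a $C^1$ manifold with nonempty boundary, let $k\ge2$, and let $\mu$ be uniform. By \eqref{eq:convex}, the pair $(\ell,v)$ is $(k,\omega_k)$ in the interior and $(k-1,\omega_k/2)$ on the boundary. Therefore
\[
n^*(\e,\gamma)=\frac{2\vol(\m)}{\omega_k\e^k}\Big((k-1)\ln\frac1\e+\ln\frac1\gamma\Big).
\]
The ratio of \eqref{eq:WW} to $n^*$ is at least $2^k-o(1)$, and it tends to $2^kk/(k-1)$ for fixed $\gamma$. No assumption on the reach is needed. Singular examples are computed in Section~\ref{sec:examples}.
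\end{example}

The radius $\e_0$ comes from a compactness argument and is not explicit. For manifolds with boundary we complement it with an explicit bound. As in~\cite{WW}, let $\delta>0$ satisfy
\begin{equation}\label{eq:delta}
\begin{gathered}
\delta<\min\{\reach(\m),\reach(\partial\m)\},\text{ and for all $p\in\m$ the orthogonal projection}\\
\text{of $\m\cap B_\delta(p)$ to the tangent $k$-plane at $p$ is a diffeomorphism onto its image.}
\end{gathered}
\end{equation}
With $I$ the regularized incomplete beta function, put
\[
V(r)=\frac{\cos^k\theta}{2}\,I_{1-\tan^2\theta}\Big(\frac{k+1}2,\frac12\Big)\,\omega_kr^k,\qquad\theta=\arcsin\frac r{2\delta}.
\]

\begin{theorem}\label{explicit}
Let $\m$ be a compact $k$-dimensional $C^2$ manifold, possibly with boundary, that satisfies \eqref{eq:delta}, and let $\mu$ be uniform. Let $0<\e<\delta$, $\rho=\e-\delta+\sqrt{\delta^2-\e^2}$ and $0<\alpha<\rho$. If
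\[
n>\frac{\vol(\m)}{V(\rho-\alpha)}\Big(\ln\frac{\vol(\m)}{V(\alpha/2)}+\ln\frac1\gamma\Big),
\]
then $U$ deformation retracts to $\m$ with probability $>1-\gamma$.
\end{theorem}

With $\alpha=\e/\ln(\delta/\e)$, this is asymptotically $2^{-k}$ times \eqref{eq:WW}. The density $\rho$ is that of \cite[Proposition 5]{Tight} for noiseless samples, and we recover it from Theorem~\ref{criterion}. The other ingredient is a volume estimate that avoids the halving of the radius in~\cite{WW}.

\section{Proofs of the main results}
\label{sec:proofs}

Lemma~\ref{flow} gives Theorem~\ref{criterion}, in a local form that we need again for the lower bound. Lemmas~\ref{convergence}--\ref{weights} describe critical centers at small radii and lead to Theorem~\ref{upper}. Lemmas~\ref{switch} and~\ref{switchexists} provide the obstruction behind Theorem~\ref{lower}. We then deduce Theorem~\ref{main}, and finish with Theorem~\ref{explicit}.

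\para{The covering criterion.}

\begin{lemma}\label{flow}
Let $\Gamma\subset\m$ be compact subsets of $\R^N$, and let $P\subset\m$ be a finite set that meets every component of $\Gamma$. Suppose that every $z\in Z_\e(\m)$ with $d(z,\Gamma)\le\e$ lies in $U_\e(P)$. Then there are a flow $\Phi_t$ on $\R^N$ that fixes $\m$ pointwise and a time $T\ge0$ such that
\[
\Phi_t(B_\e(x))\subset B_\e(x)\quad(x\in\m,\ t\ge0),\qquad \Phi_T(U_\e(\Gamma))\subset U_\e(P).
\]
In particular, $U_\e(P)\to U_\e(P\cup Y)$ is a homotopy equivalence for every $Y\subset\Gamma$.
\end{lemma}

\begin{proof}
The set $F=\{z:d(z,\Gamma)\le\e\}\setminus U_\e(P)$ is compact and disjoint from $Z_\e(\m)$. So a point $z\in F$ lies neither in $\m$ nor in the compact convex set $\conv(\m\cap S_\e(z))$. Choose a vector $\xi_z$ with $\ip{\xi_z}{x-z}>1$ for all $x\in\m\cap S_\e(z)$. By compactness of $\m$, there are $\alpha_z\in(0,\e/2)$ and an open ball $O_z\ni z$ disjoint from $\m$ such that
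\[
\ip{\xi_z}{x-y}>1\qquad\text{if }y\in O_z,\ x\in\m,\ \big|\,\|x-y\|-\e\,\big|\le\alpha_z .
\]
Cover $F$ by finitely many of the $O_z$, and let $\alpha$ be the least of the corresponding $\alpha_z$. Take smooth functions $\psi_z\ge0$, compactly supported in these balls, whose sum is at least $1$ on $F$. Let $\Phi_t$ be the flow of $\sum\psi_z\xi_z$. It fixes $\m$.

Let $x\in\m$. While a trajectory is at a distance in $[\e-\alpha,\e+\alpha]$ from $x$, its squared distance to $x$ has derivative at most $0$. The derivative is at most $-2$ if the trajectory is also in $F$. Thus each ball $B_\e(x)$ is forward invariant, and so is $U_\e(P)$.

Put $T_0=2\e^2$. We claim that
\begin{equation}\label{eq:step}
\Phi_{T_0}(B_\e(x'))\subset B_\e(x)\cup U_\e(P)\qquad\text{if }x,x'\in\Gamma,\ \|x-x'\|<\alpha .
\end{equation}
A trajectory that starts in $B_\e(x')$ stays in $B_\e(x')\subset B_{\e+\alpha}(x)$. If it is outside $B_\e(x)\cup U_\e(P)$ at time $T_0$, then it is outside this set throughout $[0,T_0]$. It then stays in $F$, at a distance in $[\e,\e+\alpha]$ from $x$. Its squared distance to $x$ therefore drops by at least $4\e^2>(\e+\alpha)^2$, which is impossible.

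Every point of $\Gamma$ is joined to $P\cap\Gamma$ by a chain in $\Gamma$ with steps shorter than $\alpha$, because $P$ meets its component. The points reached in at most $J$ steps form an open subset of $\Gamma$, so by compactness one $J$ serves for all points. By \eqref{eq:step} we may take $T=JT_0$. Finally, the forward flow preserves both $U_\e(P)$ and $U_\e(P\cup Y)$, so $\Phi_T$ is a homotopy inverse of the inclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{criterion}]
Apply Lemma~\ref{flow} with $\Gamma=Y=\m$ and $P=\ox$. If $H_t$ is a deformation retraction of $U_\e(\m)$ to $\m$, follow $\Phi_t$ for $0\le t\le T$ and then $\Phi_T\circ H_t$ for $0\le t\le1$. Restricted to $U$, this homotopy stays in $U$, fixes $\m$, and ends in $\m$.
\end{proof}

\para{Critical centers at small radii.}
From here until the proof of Theorem~\ref{main} is complete, $\m$ is a piecewise $C^1$ space. Let $a\in\sigma$ and $C=C(a,\sigma)$. We write $\m_i\to C$ in either of two situations:
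\begin{itemize}
\item[(I)] $\m_i=(\m-h(b_i))/\e_i$, where $b_i\in\sigma^\circ$, $b_i\to a$ and $m(b_i)/\e_i\to\infty$;
\item[(II)] $\m_i=C(a_i,\sigma)$, where $a_i\in\sigma$ and $a_i\to a$.
\end{itemize}
Sequences of type (I) exist for every $a\in\sigma$.

\begin{lemma}\label{convergence}
The map $L_{a,\sigma}$ is $\lambda$-bi-Lipschitz. If $\m_i\to C$, the following hold.
\begin{itemize}
\item[(a)] Every point of $C$ is a limit of points $x_i\in\m_i$, and every accumulation point of such a sequence lies in $C$. If $z_i\to z$ and $r_i\to r>0$, then $\vol(\m_i\cap B_{r_i}(z_i))\to\vol(C\cap B_r(z))$.
\item[(b)] If $z_i\in Z_1(\m_i)$ and $z_i\to z$, then $z\in Z_1(C)$.
\item[(c)] If $z\in Z_1(C)$, there are $r_i\to1$ and $z_i\in Z_{r_i}(\m_i)$ with $z_i\to z$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $g_i(u)=(h(b_i+\e_iu)-h(b_i))/\e_i$ in case (I), and $g_i=L_{a_i,\sigma}$ in case (II). By \eqref{eq:local}, $g_i$ is eventually defined on any bounded subset of $C_\sigma$. Since $h|_\tau$ is $C^1$, we have $g_i\to L_{a,\sigma}$ in the $C^1$ norm on bounded subsets of each $C_{\sigma,\tau}$. In case (I) the maps $g_i$ are $\lambda$-bi-Lipschitz. Hence so is every $L_{a,\sigma}$, and so are the $g_i$ in case (II). In both cases, for each $R$ and all large $i$,
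\[
\m_i\cap B_R(0)\subset g_i(C_\sigma\cap B_{\lambda R}(0))\subset\m_i .
\]
This gives the first part of (a). The second part follows from the area formula on each $C_{\sigma,\tau}$ and dominated convergence, since a sphere meets a $k$-plane in a set of volume zero.

For (b), pass to a subsequence. Either all $z_i\in\m_i$, or each $z_i$ is a convex combination of $N+1$ points of $\m_i\cap S_1(z_i)$, with convergent points and coefficients. In both cases (a) applies.

For (c), the case $z\in C$ follows from (a). Otherwise approximate a support of $z$ by points of $\m_i$. Let $z_i$ be the circumcenter of these points within their affine hull, and let $r_i$ be their circumradius. The circumcenter, its barycentric coordinates and the circumradius are continuous functions of an affinely independent tuple. So $z_i\to z$, $r_i\to1$, and the barycentric coordinates of $z_i$ are eventually positive.
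\end{proof}

\begin{lemma}\label{compactness}
Let $\e_i\to0$ and $z_i\in Z_{\e_i}(\m)$. After passing to a subsequence, there are $\sigma$, $a\in\sigma$ and points $b_i$ as in {\rm(I)} such that $(z_i-h(b_i))/\e_i$ converges to a point of $Z_1(C(a,\sigma))$.
\end{lemma}

\begin{proof}
Choose $a_i\in|K|$ with $\|h(a_i)-z_i\|\le\e_i$. We may assume that $a_i\to a$ and that each coordinate of $a_i/\e_i$ converges in $[0,\infty]$. The vertices at which the limit is infinite span a nonempty simplex $\sigma\in K$. Obtain $b_i\in\sigma^\circ$ from $a_i$ by setting the other coordinates to zero and renormalizing. Then $m(b_i)/\e_i\to\infty$ and $\|a_i-b_i\|=O(\e_i)$. So $(z_i-h(b_i))/\e_i$ is bounded, and Lemma~\ref{convergence}(b) applies to a convergent subsequence.
\end{proof}

\begin{lemma}\label{gap}
There are $c_0\in(0,1)$ and $\e_1>0$ such that, for all $\e\le\e_1$, every $z\in Z_\e(\m)$ satisfies $d(z,\m)\le(1-c_0)\e$, and $U_\e(\m)$ deformation retracts to $\m$.
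\end{lemma}

\begin{proof}
If the first claim is false, Lemmas~\ref{compactness} and~\ref{convergence}(a) give a cone $C$ and a point $z\in Z_1(C)$ with $d(z,C)\ge1$. Each point $x$ of a support of $z$ is then a nearest point of $C$ to $z$. The function $t\mapsto\|z-tx\|^2$ is minimal at $t=1$, so $\ip{x}{z-x}=0$ and hence $\ip{z}{z-x}=1$. Averaging over the support gives $\ip{z}{z-z}=1$, a contradiction.

A critical point of $d(\cdot,\m)$ with value $r>0$ is a point at distance $r$ from $\m$ that lies in the convex hull of its nearest points. It belongs to $Z_r(\m)$, so there is no critical value in $(0,\e_1]$. By the isotopy lemma for distance functions~\cite{Grove,CCL}, for $0<r<\e\le\e_1$ the set $U_\e(\m)$ can be deformed within itself into $U_r(\m)$, keeping $\m$ fixed. Since $\m$ is homeomorphic to a finite complex, some neighborhood of $\m$ has a retraction $\pi$ onto $\m$ \cite[Theorem A.7]{Hatcher}. For small $r$ we have $\|\pi(y)-y\|<\e$ on $U_r(\m)$. The segments from $y$ to $\pi(y)$ then lie in $U_\e(\m)$, and they complete the deformation retraction.
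\end{proof}

\begin{lemma}\label{weights}
We have $0<w_\sigma<\infty$, and the infimum defining $w_\sigma$ may be taken over $\sigma^\circ$. For $\e,\gamma\in(0,1)$,
\begin{equation}\label{eq:nstar}
n^*(\e,\gamma)=\e^{-k}\max_{\sigma\in K}\frac{\dim\sigma\cdot\ln(1/\e)+\ln(1/\gamma)}{w_\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
Finiteness is clear. Let $z\in Z_1(C(a,\sigma))$, and apply Lemma~\ref{convergence}(c) to a sequence of type (I). By Lemma~\ref{gap}, $B_{r_i}(z_i)$ contains a ball of radius $c_0r_i$ centered on $\m_i$. So \eqref{eq:patch} and Lemma~\ref{convergence}(a) give $\vol(C(a,\sigma)\cap B_1(z))\ge c$, and $w_\sigma>0$.

For a sequence of type (II), scaling gives $v(\m_i)\le r_i^{-k}\vol(\m_i\cap B_{r_i}(z_i))$. Hence $a\mapsto v(C(a,\sigma))$ is upper semicontinuous on $\sigma$, and the infimum may be taken over $\sigma^\circ$. For $a\in\sigma^\circ$, the cone $T_{h(a)}\m=C(a,\sigma)$ is invariant under translations tangent to $h(\sigma)$. So $\ell(h(a))\ge\dim\sigma$, which proves ``$\ge$'' in \eqref{eq:nstar}.

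For ``$\le$'', let $p=h(a)$ with $a\in\sigma_0^\circ$. It suffices to find $\sigma\supset\sigma_0$ with $\dim\sigma\ge\ell(p)$ and $C(a,\sigma)=T_p\m$. Let $E\subset T_p\m$ be the subspace that defines $\ell(p)$. The cone $C_{\sigma_0}$ is the union, over $\sigma\supset\sigma_0$, of the sets $\{t(b-a):t>0,\ b\in\sigma^\circ\}$. Each has dimension $\dim\sigma$, and $L_{a,\sigma_0}$ is linear on it. The images of those with $\dim\sigma<\dim E$ cannot cover $E$. So one of these sets, with $\dim\sigma\ge\ell(p)$, contains a vector $u$ such that $e=L_{a,\sigma_0}(u)\in E$.

For small $u'$, we have $u+u'\in C_{\sigma_0}$ if and only if $u'\in C_\sigma$, and then $L_{a,\sigma_0}(u+u')=e+L_{a,\sigma}(u')$. Both maps are bi-Lipschitz, so $T_p\m-e$ and $C(a,\sigma)$ agree near $0$. Since $T_p\m-e=T_p\m$, both sets are cones, and they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
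We claim that there is $R>1$ such that, for $\e\le1/R$, each $z\in Z_\e(\m)$ satisfies
\begin{equation}\label{eq:assign}
d(z,h(\sigma))\le R\e\qquad\text{and}\qquad\mu\big(B_{\e-\e/R}(z)\big)\ge(1-\eta)w_\sigma\e^k
\end{equation}
for some $\sigma$. Otherwise take counterexamples $(\e_i,z_i)$ with $R_i\to\infty$, and apply Lemma~\ref{compactness}. For the resulting $\sigma$ we have $d(z_i,h(\sigma))=O(\e_i)$. If $z$ is the limit in that lemma, then Lemma~\ref{convergence}(a) and the continuity of $f$ give
\[
\e_i^{-k}\mu\big(B_{\e_i-\e_i/R_i}(z_i)\big)\to f(h(a))\vol\big(C(a,\sigma)\cap B_1(z)\big)\ge w_\sigma .
\]
So \eqref{eq:assign} holds for large $i$, a contradiction.

Among the points of $Z_\e(\m)$ that satisfy \eqref{eq:assign} for $\sigma$, choose a maximal $(\e/R)$-separated set $Y_\sigma$. The set $h(\sigma)$ is covered by $O(\e^{-\dim\sigma})$ balls of radius $\e$, so $|Y_\sigma|\le A\e^{-\dim\sigma}$. If $B_{\e-\e/R}(y)$ contains a sample point for every $y\in\bigcup_\sigma Y_\sigma$, then $Z_\e(\m)\subset U$. For $y\in Y_\sigma$ this ball is empty with probability at most $\exp(-(1-\eta)w_\sigma n\e^k)$. A union bound finishes the proof.
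\end{proof}

\para{The obstruction.}
Let $j\ge1$ and $\kappa>0$. Distinct points $y_0,\dots,y_j,y'$ of $B_{(1+\kappa)\e}(z)$ form an \emph{$(\e,\kappa)$-switch at $z$} if
\begin{itemize}
\item[(S1)] $\bigcap_{t=0}^j\overline B_\e(y_t)=\emptyset$;
\item[(S2)] $B_\e(y')\cap\bigcap_{t\ne s}B_\e(y_t)\ne\emptyset$ for each $s\in\{0,\dots,j\}$;
\item[(S3)] $\overline B_\e(y')\cap\bigcap_{t=1}^j\overline B_\e(y_t)\subset B_{\kappa\e}(z)$.
\end{itemize}
Each of these conditions persists under small perturbations of the points. For (S1) and (S3) this follows from compactness.

\begin{lemma}\label{switch}
Let $y_0,\dots,y_j,y'$ be an $(\e,\kappa)$-switch at $z$. Let $P\subset P'$ be finite sets that meet $B_{(1+\kappa)\e}(z)$ exactly in $\{y_0,\dots,y_j\}$ and $\{y_0,\dots,y_j,y'\}$, respectively. Then $H_j(U_\e(P'),U_\e(P))\ne0$.
\end{lemma}

\begin{proof}
Let $\mathcal N\subset\mathcal N'$ be the nerves of the two families of open balls. The equivalences of the nerve theorem commute with inclusions on homology \cite[Lemma 3.4]{CO}, and the group in question is $H_j(\mathcal N',\mathcal N)$. By (S2),
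\[
\zeta=\sum_{s=0}^j(-1)^s[y',y_0,\dots,\widehat{y_s},\dots,y_j]
\]
is a chain of $\mathcal N'$. Its boundary $\sum_s(-1)^s[y_0,\dots,\widehat{y_s},\dots,y_j]$ lies in $\mathcal N$, so $\zeta$ is a relative cycle.

The simplex $[y',y_1,\dots,y_j]$ has coefficient $1$ in $\zeta$ and does not belong to $\mathcal N$. It is maximal in $\mathcal N'$. Indeed, $y_0$ cannot be added by (S1). No other point of $P'$ can be added by (S3), since its $\e$-ball misses $B_{\kappa\e}(z)$. So $\zeta$ is not a relative boundary.
\end{proof}

\begin{lemma}\label{switchexists}
If $C$ is a cone, $z\in Z_1(C)\setminus C$ and $\kappa>0$, then $C$ contains a $(1,\kappa)$-switch at $z$.
\end{lemma}

\begin{proof}
Write $\rad$ for the radius of the smallest enclosing ball. Let $x_0,\dots,x_j$ be a support of $z$, with $z=\sum\beta_sx_s$. For every $y$ we have $\sum\beta_s\|y-x_s\|^2=1+\|y-z\|^2$. Hence $\rad\{x_0,\dots,x_j\}=1$ and $\bigcap_s\overline B_1(x_s)=\{z\}$. A proper subset of the support has $\rad<1$: its convex hull misses $z$, so a small move of $z$ towards that hull decreases all the distances.

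For small $t>0$ and $0\le s\le j+1$, form a tuple $X^s$ in $C$ by multiplying the first $s$ points of the support by $1-t$ and the others by $1+t$. Then $\rad X^0=1+t$ and $\rad X^{j+1}=1-t$, so $\rad X^s>\rad X^{s+1}$ for some $s$. Divide both tuples by the mean of these two radii. We obtain two tuples in $C$ that differ only in position $s$, the first with $\rad>1$ and the second with $\rad<1$.

Let $t\to0$ along a sequence on which $s$ is constant, and relabel so that $s=0$. Call the two tuples $(y_0,y_1,\dots,y_j)$ and $(y',y_1,\dots,y_j)$. Then (S1) and the case $s=0$ of (S2) hold, and $y'\ne y_0$. Both tuples converge to $(x_0,\dots,x_j)$. So the remaining requirements hold for small $t$, by the first paragraph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We use the second moment method in the following form. Suppose that $X$ counts events $F_i$ with $\Prob(F_i\cap F_l)\le(1+o(1))\Prob(F_i)\Prob(F_l)$, uniformly in $i\ne l$. Then $\Ex X^2\le\Ex X+(1+o(1))(\Ex X)^2$. By the Cauchy--Schwarz and Chebyshev inequalities,
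\begin{equation}\label{eq:second}
\Prob(X\ge1)\ge\tfrac13\min\{1,\Ex X\}\ \text{eventually},\quad\text{and}\quad X\to\infty\text{ in probability if }\Ex X\to\infty .
\end{equation}

\emph{Step 1: sites.} Put $w'=(1+\eta/2)w_\sigma$. By Lemma~\ref{weights} we can choose $a\in\sigma^\circ$, a point $z\in Z_1(C)$ with $C=C(a,\sigma)$, and $\kappa\in(0,1)$ such that
\[
f(h(a))\vol(C\cap B_{1+\kappa}(z))<w'.
\]
If $z\in C$, put $Y=\{z\}$ and $\alpha=\kappa$. Otherwise let $Y=\{y_0,\dots,y_j,y'\}\subset C$ be a $(1,\kappa)$-switch at $z$. In that case take $\alpha>0$ so small that moving each point of $Y$ by less than $2\alpha$ always leaves a $(1,\kappa)$-switch at $z$.

There is a neighborhood $O$ of $a$ in $\sigma^\circ$ such that, for all small $\e$ and all $b\in O$,
\begin{equation}\label{eq:site}
\mu\big(B_{(1+\kappa)\e}(h(b)+\e z)\big)\le w'\e^k,\qquad d(h(b)+\e y,\m)<\alpha\e\quad(y\in Y).
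\end{equation}
Indeed, counterexamples with $b\to a$ and $\e\to0$ would contradict Lemma~\ref{convergence}(a). Choose at least $c\,\e^{-\dim\sigma}$ points $b_i\in O$ such that the points $z_i=h(b_i)+\e z$ are $30\e$-separated. We call the indices $i$ \emph{sites}, and write $B^i=B_{(1+\kappa)\e}(z_i)$.

\emph{Step 2: the case $z\in C$.} Let $X$ count the balls $B^i$ that contain no sample point. If $X\ge1$, then $\m\not\subset U$, because $\m$ has a point within $\kappa\e$ of each $z_i$. The balls are disjoint, so these events are pairwise negatively correlated. Also $\Ex X\ge c\,\e^{-\dim\sigma}(1-w'\e^k)^n\ge c\,\mathcal E$ for small $\e$. So \eqref{eq:second} gives the conclusions of (b), with no assumption on $n\e^k$.

If $\sigma$ is a $k$-simplex, then $C$ is a plane and $Z_1(C)=C$, so this case applies. For such $\sigma$ we have $\mathcal E\to\infty$ when $n\e^k$ is bounded. This proves (a). From now on $z\notin C$ and $n\e^k\to\infty$.

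\emph{Step 3: cells.} We have $d(z_i,\m)<2\e$, and the finitely many components of $\m$ have positive diameter. So for small $\e$ there is $q_i\in\m$ with $\|q_i-z_i\|=10\e$. By \eqref{eq:patch}, choose a compact connected set $\Gamma_i\subset\m\cap B_\e(q_i)$ with $\mu(\Gamma_i)\ge c\e^k$. Let $G_i$ be a maximal $(c_0\e/2)$-separated subset of $\m\cap\overline B_{3\e}(q_i)$. Its size is bounded independently of $\e$. Choose the following pairwise disjoint Borel subsets of $\m$, called \emph{cells}, each of $\mu$-measure exactly $1/n$:
\begin{itemize}
\item a cell $A_{i,s}\subset B_{2\alpha\e}(h(b_i)+\e y_s)$ for $0\le s\le j$, and a cell $A_i'\subset B_{2\alpha\e}(h(b_i)+\e y')$;
\item one \emph{guard cell} in $B_{c_0\e/2}(g)$ for each $g\in G_i$, and one more guard cell in $\Gamma_i$;
\item a cell $W_i\subset\Gamma_i$.
\end{itemize}
This is possible because $\mu$ has no atoms, each site has boundedly many cells, and each containing set has measure at least $c\e^k\gg1/n$ by \eqref{eq:patch} and \eqref{eq:site}. The cells $A_{i,s}$ and $A_i'$ lie in $B^i$, and any choice of one point from each of them is an $(\e,\kappa)$-switch at $z_i$. The other cells lie in $B_{14\e}(z_i)\setminus B^i$.

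Suppose that $P\subset\m$ has a point in every guard cell of site $i$. Let $x\in Z_\e(\m)$ with $d(x,\Gamma_i)\le\e$. By Lemma~\ref{gap}, there is $x'\in\m$ with $\|x-x'\|\le(1-c_0)\e$. Then $x'\in\overline B_{3\e}(q_i)$, so $d(x',P)<c_0\e$ and $x\in U_\e(P)$. Thus Lemma~\ref{flow} applies to $\Gamma_i$. Since $\m\subset Z_\e(\m)$, we conclude that for every $u\in W_i$,
\begin{equation}\label{eq:spare}
U_\e(P)\to U_\e(P\cup\{u\})\text{ is a homotopy equivalence, and }\m\cap B_\e(u)\subset U_\e(P).
\end{equation}

\emph{Step 4: active sites.} Let $D_i$ be the union of $B^i$ and the cells of site $i$. The sets $D_i$ are disjoint, and $d_i=\mu(D_i)\le w'\e^k+O(1/n)$. Call site $i$ \emph{active} if the sample has exactly one point in each $A_{i,s}$, exactly one in each guard cell, exactly one in $A_i'\cup W_i$, and no other point in $D_i$. Let $\nu_i=O(1)$ be the number of points so prescribed, and write $(n)_\nu=n(n-1)\cdots(n-\nu+1)$. Then
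\begin{align*}
\Prob(i\text{ active})&=2\,\frac{(n)_{\nu_i}}{n^{\nu_i}}(1-d_i)^{n-\nu_i}=(2+o(1))(1-d_i)^n,\\
\Prob(i,l\text{ active})&=4\,\frac{(n)_{\nu_i+\nu_l}}{n^{\nu_i+\nu_l}}(1-d_i-d_l)^{n-\nu_i-\nu_l}\le(4+o(1))(1-d_i)^n(1-d_l)^n,
\end{align*}
uniformly in $i\ne l$. For small $\e$,
\[
(1-d_i)^n\ge\exp\big(-nd_i/(1-d_i)\big)\ge c\exp\big(-(1+\eta)w_\sigma n\e^k\big).
\]
So the number $X$ of active sites satisfies \eqref{eq:second}, with $\Ex X\ge c\,\mathcal E$.

\emph{Step 5: an antichain.} Condition on the set $\mathcal I$ of active sites, on the label of the sample point in $A_i'\cup W_i$ for each $i\in\mathcal I$, and on the positions of all the other sample points. Call the set of those other points $P_\emptyset$. The $X$ remaining points are then independent, with law $\mu$ conditioned on $A_i'\cup W_i$.

Since $\mu(A_i')=\mu(W_i)$, we can generate them as follows. Draw $y_i'\in A_i'$ and $u_i\in W_i$ independently from the normalized restrictions of $\mu$. Draw independently a uniformly random subset $\mathcal S\subset\mathcal I$. Use $y_i'$ if $i\in\mathcal S$, and $u_i$ otherwise. Condition on all the $y_i'$ and $u_i$ as well, and put $P_{\mathcal S}=P_\emptyset\cup\{y_i':i\in\mathcal S\}$.

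Call $\mathcal S$ \emph{good} if the sample $P_{\mathcal S}\cup\{u_i:i\in\mathcal I\setminus\mathcal S\}$ does not fail. Apply \eqref{eq:spare} once for each $i\in\mathcal I\setminus\mathcal S$. It shows that for good $\mathcal S$ we have $\m\subset U_\e(P_{\mathcal S})$, and that this inclusion is an isomorphism on homology. If $\mathcal S\subsetneq\mathcal S'$ were both good, then $H_*(U_\e(P_{\mathcal S'}),U_\e(P_{\mathcal S}))$ would vanish. This contradicts Lemma~\ref{switch} at any site in $\mathcal S'\setminus\mathcal S$.

So no good set contains another. By Sperner's theorem~\cite{Sperner}, the conditional probability that the sample does not fail is at most $2^{-X}\binom{X}{\lfloor X/2\rfloor}$. This is at most $1/2$ for $X\ge1$, and it tends to $0$ as $X\to\infty$. Together with Step 4, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{weights}, $n^*$ is finite. Taking a $k$-simplex in \eqref{eq:nstar} gives $\e^kn^*\ge c\ln(1/\e)$.

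(i) Apply Theorem~\ref{upper} with $\eta/4$ in place of $\eta$, and note that $(1-\eta/4)(1+\eta)\ge1+\eta/2$. By \eqref{eq:nstar}, each term of the sum is at most
\[
\gamma\exp\big(-\tfrac\eta2w_\sigma\e^kn^*\big)\le\gamma\,\e^{c\eta}.
\]
So for all $\e$ below a bound that does not depend on $\gamma$, we have $Z_\e(\m)\subset U$ with probability $>1-\gamma$. On this event $\m\subset U$. If $\e$ is smaller than the distances between the components of $\m$, the sample therefore meets every component. Theorem~\ref{criterion} and Lemma~\ref{gap} give the deformation retraction.

(ii) Suppose not. Then there is a sequence $\e\to0$, with $\gamma=\gamma(\e)\le1-\eta$ and $n=n(\e)\le(1-\eta)n^*$, along which the probability of failure is at most $\gamma$. By Theorem~\ref{lower}(a), $n\e^k\to\infty$. We may assume that one simplex $\sigma$ attains the maximum in \eqref{eq:nstar} along the sequence. Put
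\[
Q=w_\sigma\e^kn^*=\dim\sigma\cdot\ln(1/\e)+\ln(1/\gamma).
\]
Then $Q\to\infty$, and $\mathcal E/\gamma\ge\exp(Q-(1-\eta^2)Q)\to\infty$. If $\gamma\to0$ along a subsequence, then $c\min\{1,\mathcal E\}>\gamma$ eventually along it. Otherwise $\mathcal E\to\infty$, while the probability of failure stays at most $1-\eta$. Both cases contradict Theorem~\ref{lower}(b).
\end{proof}

\para{The explicit bound.}
We use two inequalities of Federer \cite[Theorems 4.8(7) and 4.18]{Federer}. Let $\reach(A)\ge\delta$ and $x,p\in A$, and let $q$ be the nearest point of $A$ to a point $y$ with $d(y,A)<\delta$. Then
\begin{equation}\label{eq:federer}
\ip{x-q}{y-q}\le\frac{\|x-q\|^2\,\|y-q\|}{2\delta},\qquad d(x-p,T_pA)\le\frac{\|x-p\|^2}{2\delta}.
\end{equation}
The next lemma adapts to arbitrary centers the projection argument that~\cite{WW} uses for centers on $\partial\m$.

\begin{lemma}\label{volume}
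Under \eqref{eq:delta}, $\vol(\m\cap B_r(p))\ge V(r)$ for all $p\in\m$ and $0<r<\delta$.
\end{lemma}

\begin{proof}
Since $V$ is continuous, we may assume $p\notin\partial\m$. Normalize so that $\delta=1$ and $p=0$, and let $\varphi$ be the orthogonal projection to $T_p\m$. By \eqref{eq:federer}, $\|x-\varphi(x)\|\le\|x\|^2/2$ on $\m$. Hence $\|\varphi(x)\|\ge\|x\|\cos\theta$ on $\m\cap\overline B_r(0)$.

We claim that there is a unit vector $e\in T_p\m$ with $\ip xe\le\|x\|^2/2$ for all $x\in\partial\m\cap\overline B_r(0)$. Assume this set is nonempty. Let $q$ be its nearest point to $0$, and put $d=\|q\|$ and $u=-q/d$. Applied to $\partial\m$, \eqref{eq:federer} gives $2\ip{x+du}{u}\le\|x+du\|^2$. Since $\|x\|\le1$, it follows that
\[
2(1-d)\ip xu\le\|x\|^2-2d+d^2\le(1-d)(\|x\|^2-d).
\]
The components of $u$ and $x$ normal to $T_p\m$ have lengths at most $d/2$ and $1/2$. Therefore
\[
\ip{x}{\varphi(u)}\le\frac{\|x\|^2}2-\frac d4\le\Big(1-\frac d2\Big)\frac{\|x\|^2}2\le\|\varphi(u)\|\,\frac{\|x\|^2}2 ,
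\]
and $e=\varphi(u)/\|\varphi(u)\|$ works.

The set $D=\{y\in T_p\m:\|y\|<r\cos\theta,\ \|y\|^2<2\cos^2\theta\,\ip ye\}$ is open and convex, and $0$ lies in its closure. If $x\in\m\cap\overline B_r(0)$ and $\varphi(x)\in D$, then $\|x\|<r$ and $\ip xe>\|x\|^2/2$, so $x\notin\partial\m$. By \eqref{eq:delta}, the set $D\cap\varphi(\m\cap\overline B_r(0))$ is thus open in $D$. It is also closed in $D$, and it is nonempty because the image contains a neighborhood of $0$. Hence $D\subset\varphi(\m\cap B_r(0))$.

Finally, $D$ contains the cap $\{\|y\|<r\cos\theta,\ \ip ye>r^2/2\}$. Since $r^2/2=r\cos\theta\tan\theta$, this cap has volume $V(r)$ by the cap formula of~\cite{Li}. The projection $\varphi$ does not increase volume, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{explicit}]
Let $z\in Z_\e(\m)\setminus\m$, let $q$ be its nearest point in $\m$, and put $t=\|z-q\|\le\e$. Averaging the first inequality of \eqref{eq:federer} over a support of $z$ gives $t^2\le t(\e^2+t^2)/(2\delta)$. Hence $t\le\delta-\sqrt{\delta^2-\e^2}=\e-\rho$. So a $\rho$-dense sample satisfies $Z_\e(\m)\subset U$. It also meets every component, since components are at least $2\delta$ apart. The nearest point projection gives a deformation retraction of $U_\e(\m)$ to $\m$, so Theorem~\ref{criterion} applies to such a sample.

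Let $Y$ be a maximal $\alpha$-separated subset of $\m$. By Lemma~\ref{volume}, $|Y|\le\vol(\m)/V(\alpha/2)$. The sample is $\rho$-dense if it meets $B_{\rho-\alpha}(y)$ for every $y\in Y$. As in \cite[Lemma 5.1]{NSW}, the probability that it does not is at most $|Y|\exp(-nV(\rho-\alpha)/\vol(\m))<\gamma$.
\end{proof}

\section{Examples}
\label{sec:examples}

We now evaluate the bounds. Throughout, $\mu$ is uniform and $\gamma$ is fixed.

\para{Reflex edges and creases.}
Let $W\subset\R^3$ be an open convex wedge with dihedral angle $\phi\in(0,\pi/2]$. The cone $\R^3\setminus W$ models a reflex edge of a solid ($k=3$). The cone $\partial W$ models a crease of a surface ($k=2$). We claim that
\begin{equation}\label{eq:wedge}
v(\R^3\setminus W)=2\pi\int_0^{\phi/2}\sin^3t\,dt,\qquad v(\partial W)=\pi(1-\cos\phi).
\end{equation}

Let $z\in\overline W$ be at distance $s$ from the edge and at angles $\phi_1,\phi_2$ from the walls, so that $\phi_1+\phi_2=\phi$. Suppose first that $z\in W$ is a critical center of either cone. Its distances to the two walls are then at most $1$, and we write them as $\cos\theta_1$ and $\cos\theta_2$. The set $S_1(z)\setminus W$ is the union of two spherical caps of angular radii $\theta_i<\pi/2$, whose centers make the angle $\pi-\phi$. Their convex hull contains $z$ exactly when one cap meets the antipodal image of the other. Hence $\theta_1+\theta_2\ge\phi$.

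If $s\ge1$, then $B_1(z)$ meets the solid in two disjoint caps and the surface in two discs. Their total measures are
\[
\pi\sum_i\int_0^{\theta_i}\sin^3t\,dt\qquad\text{and}\qquad\pi\sum_i\sin^2\theta_i=\pi\big(1-\cos(\theta_1+\theta_2)\cos(\theta_1-\theta_2)\big).
\]
Both increase with each $\theta_i$. On $\theta_1+\theta_2=\phi$ both are least at $\theta_1=\theta_2=\phi/2$, the first by convexity. This position has $s=\cot(\phi/2)\ge1$, and $S_1(z)$ then contains two antipodal points of $\partial W$. So the values in \eqref{eq:wedge} are attained.

It remains to check that other centers do no better. For the solid, a center outside $W$ gives volume at least $2\pi/3$. If $z\in W$ and $s<1$, moving $z$ radially to $s=1$ does not increase the volume, because $W+\overline W\subset W$. At $s=1$ we have $\theta_1+\theta_2=\pi-\phi\ge\phi$, so the bound above applies.

For the surface, all critical centers lie in $\overline W$, and a center on $\partial W$ with $s\ge1$ gives area at least $\pi$. If $s<1$, put $a_i=s\cos\phi_i$ and $r_i^2=1-s^2+a_i^2$. Inside the ball, wall $i$ contains a half disc of radius $r_i$ and a disjoint half ellipse with semi-axes $a_i\le r_i$. The total area is at least $\frac\pi2\sum_i(r_i^2+a_i^2)\ge\pi$, since $\cos^2\phi_1+\cos^2\phi_2\ge1$. This proves \eqref{eq:wedge}.

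Thus a crease of angle $\phi<\pi/3$ requires more points than a smooth surface of the same area, because $1/(\pi(1-\cos\phi))>2/\pi$. For a reflex edge, $1/v\sim32/(\pi\phi^4)$ as $\phi\to0$, although every ball centered in that cone has at least half of its volume in the cone.

\para{An L-shaped solid.}
Let $\m=([0,2]^2\setminus(1,2]^2)\times[0,1]$, which has reach zero. The ratio $\ell/v$ is $9/(4\pi)$ in the interior, and $3/\pi$ on the faces and convex edges. By \eqref{eq:wedge} it is $6/(\pi(8-5\sqrt2))$ on the reflex edge. In units of $\vol(\m)\,\e^{-3}\ln(1/\e)$, the sample sizes are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
$U$ covers $\m$ & $3/\pi\approx0.95$\\
$U$ deformation retracts to $\m$ & $6/(\pi(8-5\sqrt2))\approx2.06$\\
any guarantee based on density alone & at least $3(2+\sqrt2)^3/\pi\approx38.0$\\
\hline
\end{tabular}
\end{center}
The second row is Theorem~\ref{main}. The first follows from the proof of Theorem~\ref{upper} with $\m$ in place of $Z_\e(\m)$, and from Step 2 in the proof of Theorem~\ref{lower}.

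For the third row, take a switch at a critical center $z$ that is at distance $\e/\sqrt2$ from both walls of the reflex edge. Add a very fine net of $\m\setminus B_{(1+\kappa)\e}(z)$. By Lemma~\ref{switch}, the resulting sample fails either with or without the point $y'$. Both samples are $\rho$-dense for $\rho=(1+2\kappa-1/\sqrt2)\e$, and $\kappa$ is arbitrary. So $\rho$-density guarantees a deformation retraction only if $\rho\le\e/(2+\sqrt2)$. Applying the first row at radius $\rho$ gives the stated constant.

\para{Explicit sample sizes.}
The experiments of~\cite{WW} use the values $k=2$, $\vol(\m)=2\pi$, $\delta=1$ and $\gamma=0.1$. Their bound is $638$ points for $\e=0.49$ and $4160$ points for $\e=0.2$. For the same values, Theorem~\ref{explicit} asks for fewer than $580$ points (with $\alpha=0.04$) and fewer than $2300$ points (with $\alpha=0.02$).

\section{Discussions}
\label{sec:discussions}

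The sample size needed for an offset to deformation retract to a piecewise $C^1$ space is governed by the lightest ball around a critical center near each stratum. On a smooth manifold such balls are asymptotically centered on the manifold, and the problem reduces to covering. At reflex edges and creases they need not be. Three questions are left open.

First, Theorem~\ref{main} identifies only the leading term, and $\e_0$ is not explicit. Second-order terms and limit laws, such as those for covering in~\cite{Pen,PY}, would need a finer study of the minimizers in the definition of $v$.

Second, Theorem~\ref{criterion} applies to every compact set, but our probability estimates need a bi-Lipschitz piecewise $C^1$ structure of pure dimension. We do not determine the sample size for spaces with cusps or with components of different dimensions.

Third, the lower bound concerns unions of equal balls and the inclusion of $\m$ in them. It does not exclude other reconstructions, for instance ones with varying radii, that use fewer points.

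\end{document}
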